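# The Instability Threshold of the Mixed User Association Policy Is Not Computable to Within Any Constant Factor in Networks with Arbitrary Data Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Mixed user association policy for millimeter wave (mmWave) networks, an arriving user selects the base station (BS) that maximizes its throughput plus $\theta$ times its data rate. Gupta, Singh and Kasbekar bounded the stability region of this policy for two BSs and two data rates, and proposed an approximate analysis for arbitrary numbers of BSs and data rates as future work. In this paper, we establish a limit on any such analysis. We fix a rational $\theta>0$ and consider Poisson arrivals and exponential file sizes. The BSs, their numbers of radio frequency chains and a finite set of rational rate vectors are part of the input. We prove that stability is undecidable, and that no algorithm, whatever its running time, approximates the instability threshold to within a constant factor. We also construct networks that are unstable in an arbitrarily narrow band of arrival rates, but stable below that band and up to an arbitrarily large multiple of it.

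**Index Terms:** mmWave Networks, User Association, Continuous Time Markov Chain, Stability, Undecidability.

## I. Introduction

A user of a millimeter wave (mmWave) network is often in range of several base stations (BSs), with very different data rates. The rule by which it selects one of them determines the load at each BS, and hence how much traffic the network can carry. Rules that need only the user's data rates and the number of users at each BS are attractive, since every user can apply them on its own.

Gupta, Singh and Kasbekar [1] studied four such rules using a continuous time Markov chain (CTMC) model. They compared the rules by their *instability threshold*, the smallest arrival rate at which the network is unstable. One of the four is the Mixed policy, which maximizes throughput plus $\theta$ times data rate. For this policy, they proved sufficient conditions for stability in some networks with two BSs and two data rates, and found by simulation that the conditions they tested were nearly tight. In [1, Remark 1], they proposed an approximate analysis for arbitrary numbers of BSs and data rates.

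In this paper, we show that such an analysis of the Mixed policy cannot be accurate to within any constant factor on all networks. Given a rational $\theta>0$, a counter machine and an integer $K$, we construct a network whose instability threshold is at most $1$ if the machine halts, and at least $K$ otherwise. The size of the network and its number of distinct data rates depend on the machine and on $K$. The policy is unmodified, arrivals are Poisson, file sizes are exponential, and every user is served by a single BS.

The paper proceeds as follows. Section II discusses earlier work and Section III describes the model. The results are stated in Section IV and the network is constructed in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. Related Work

The Mixed policy descends from the RAT policy for wireless local area networks [2]. The closest work to ours is [1]. For example, it shows that with $\theta=0.2$, two BSs having one radio frequency (RF) chain each, unit mean file size and rate vector $(2,1)$, the policy is stable for arrival rates below $1+\sqrt3$. The stability of parallel queues with state dependent routing has also been studied in [3]–[5]. For multiclass networks with internal routing, stability conditions are known to be non-monotone in general [6]. These works do not address computability.

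Gamarnik [7] proved that stability is undecidable for constrained random walks, and for queues under generalized priority policies. Gamarnik and Katz proved undecidability from a given initial state for buffer priority networks [8] and for the Skorokhod problem [9]. The constructions in [7]–[9] are deterministic, and [8] uses finite buffers and zero service times. The need to control random trajectories is identified as an obstacle in [9]. Recently, Baeumer and Kresin [10] proved that stationarity is undecidable for signed ReLU Hawkes processes, which requires control of Poisson fluctuations. In their model, excitation and inhibition are specified by a matrix in the input. In contrast, users in our model interact only through one fixed association rule. To the best of our knowledge, neither undecidability nor an unconditional constant factor inapproximability result was previously known for the stability of a user association policy.

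We borrow several ideas. As in [7]–[9], we reduce from counter machines [11], which we write as piecewise linear maps, as in [12]. Our amplifier uses the fact that overflow traffic can consume more resources than direct traffic, which also causes bistability in loss networks [13]. Transience through cycles of growing size goes back to examples such as [14], and our stability proof uses a drift condition over state dependent times [15].

## III. System Model and User Association Policy

### A. Network Model

A *network* has BSs $1,\dots,B$, where BS $i$ has $m_i\ge1$ RF chains. Users arrive as a Poisson process of rate $\lambda$. Each user independently has type $k$ with probability $p_k$, and there are finitely many types. A user of type $k$ has data rate $r_{ik}\ge0$ with BS $i$, where $\max_i r_{ik}>0$. A zero rate means that the BS is out of range. All $p_k$ and $r_{ik}$ are rational.

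File sizes are independent and exponential with mean $1$. If BS $i$ has $X_i$ users, then a user of type $k$ there gets throughput $r_{ik}\min(1,m_i/X_i)$. It leaves when its file has been sent. This is the model of [1], with arbitrary rate vectors.

### B. The Mixed Policy

Fix a rational $\theta>0$. An arriving user of type $k$ joins a BS with the largest *index*
$$r_{ik}\left(\theta+\min\left(1,\frac{m_i}{X_i+1}\right)\right),\tag{1}$$
with ties broken uniformly at random.

The numbers of users of each type at each BS form a CTMC, which is irreducible on the states reachable from the empty state. The network is *stable* if this CTMC is positive recurrent. The *instability threshold* $\lambda^*$ is the infimum of the arrival rates at which it is not stable.

## IV. Limits on the Stability Analysis of the Mixed Policy

It is undecidable whether a two-counter machine started with zero counters halts [11]. The following is our main result.

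**Theorem 1.** *Fix a rational $\theta>0$. There is an algorithm that, given a two-counter machine and an integer $K\ge2$, outputs a network with the following properties under the Mixed policy.*

*(a) If the machine does not halt, then the network is stable for all $\lambda\in(0,K]$.*

*(b) If the machine halts, then the CTMC is transient for all $\lambda$ in a neighborhood of $1$, and the network is stable for all $\lambda\in(0,K]$ with $|\lambda-1|\ge1/K$.*

**Corollary 1.** *Fix a rational $\theta>0$, and consider the networks of Section III under the Mixed policy.*

*(a) The set of networks that are stable at $\lambda=1$ is not recursively enumerable. In particular, stability is undecidable.*

*(b) For no constant $c\ge1$ is there an algorithm that outputs a number in $[\lambda^*/c,\,c\lambda^*]$ for every network.*

*(c) For every integer $K\ge2$, some network is unstable at $\lambda=1$ and stable throughout $[1+1/K,K]$.*

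By part (a), no family of Lyapunov functions with finite, mechanically checkable descriptions can certify all stable networks. By part (c), the instability threshold can be arbitrarily far below the largest arrival rate that the policy supports.

*Remark 1.* An approximation factor that grows with the network is achievable. Let $w=\sum_kp_k/\max_ir_{ik}$. By (1), a user never selects a rate below $\theta/(1+\theta)$ times its best rate. The drift of the sum of the reciprocal data rates of the users present then gives
$$\frac{\theta}{(1+\theta)w}\le\lambda^*\le\frac{\sum_im_i}{w}.$$
The same observation shows that the zero rates in our construction can be replaced by small positive ones.

## V. Construction of the Network

We first show that the Mixed policy can switch streams of users on and off, up to a small error. We then connect such switches so that their errors do not affect the data being processed.

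We give each type an arrival rate that is a rational multiple of $\lambda$. Dividing these multiples and all data rates by the sum of the multiples only changes the unit of time, and yields a network of the form in Section III.

### A. Switched Streams

A *circuit* consists of finitely many *queues* and *streams*. A stream has one or more *targets*, each of which is a set of queues with a positive rational *nominal rate*. It also has a *guard*, which is a set of literals. Let $R\ge1$ be the sum of all nominal rates, and put
$$\epsilon=\frac{10^{-4}}R,\qquad f=\left\lceil\frac{4\theta+3}\theta\right\rceil,\qquad \rho=\frac{\theta}{\theta+3/4},\qquad F=fM.$$
The large integer $M$ and a small number $\Delta>0$ are supplied by Lemma 1 below.

Each queue is a BS with $M$ RF chains, with which all users in range have data rate $1$. Its *content* is its number of users. It is *high* if its content is at least $3F$, and *low* if its content is below $2F$. The literals are as follows, where $k\in\{1,2\}$.

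| Literal | True when | False when |
|---|---|---|
| $i$ high | queue $i$ is high | queue $i$ is low |
| $i$ low | queue $i$ is low | queue $i$ is high |
| $\mathrm{lower}_k$ | $\lambda\ge1-k\Delta$ | $\lambda\le1-(k+1)\Delta$ |
| $\mathrm{upper}_k$ | $1/2\le\lambda\le1+k\Delta$ | $\lambda\ge1+(k+1)\Delta$ |

Every guard contains $\mathrm{lower}_2$ and $\mathrm{upper}_2$.

Each literal of each guard has its own *valve*, which is a set of BSs with one RF chain each. The users of a target with nominal rate $w$ arrive at rate $\lambda wM$. Such a user is in range of the queues of its target. It is also in range, at data rate $\rho$, of one uniformly chosen BS in each valve of its stream.

A busy valve BS has index below $\theta$, whereas a queue has index above $\theta$. An empty valve BS has index $\theta+\theta/(4\theta+3)$, which exceeds that of any queue with content at least $F$. We say that a user *passes* if all its valve BSs are busy. A passing user joins either a shortest queue of its target or one with content below $M$. A user that does not pass cannot join a queue with content at least $F$. In the complete network, only passing users join high queues.

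For a stream, let $\psi(t)$ be $\lambda$ times the product of the fractions of busy BSs in its valves. Rescale time by the factor $M$. Then the users of a target pass with intensity $w\psi(t)$. The departures from each queue are generated by a Poisson *clock* of rate $1$, every ring of which is a departure when the content is at least $M$. The *basic processes* are the pass counts minus $w\int\psi$, and the clock counts minus elapsed time.

Let $N$ be large and $L=\lceil\log^2N\rceil$. Constants in $O(\cdot)$ depend only on the network. A stream is *closed* during a period if, on all its subintervals $I$,
$$\int_I\psi\le2\epsilon|I|+O(L).$$
It is *open* if the same bound holds for $|\psi-1|$.

Let $\mathcal H$ be a set of queues and $\mathcal L$ a list of other queues, and regard these as high and low, respectively. A stream is *blocked* if this, together with the value of $\lambda$, makes one of its literals false. It is *enabled* if all its literals are made true. The pair $(\mathcal H,\mathcal L)$ is *admissible* if the following holds for each $i\in\mathcal L$. Among the streams not blocked by $\mathcal H$ and the queues listed before $i$, the targets containing $i$ have total nominal rate at most $1/4$.

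**Lemma 1.** *Given a circuit and $K$, one can compute $M$, $\Delta\le\epsilon/(6K)$, the valves, and further BSs and types, such that the following hold for every $\lambda\in(0,K]$. For large $N$ and every initial state, there is a* good event *of probability at least $1-1/N$ on which (a) and (b) hold during $[0,N^2]$.*

*(a) Each basic process changes by at most $\sqrt{L|I|}+L$ over each interval $I$.*

*(b) Let $(\mathcal H,\mathcal L)$ be admissible. Suppose that the queues in $\mathcal H$ are high throughout $[s,t]$, and that those in $\mathcal L$ have content at most $y$ at time $s$. Then from time $s+O(y+L)$ until time $t$, the queues in $\mathcal L$ have content $O(L)$, blocked streams are closed, and enabled streams are open.*

*(c) Starting from the empty state, the expected number of users outside the queues has bounded time average.*

The good event is defined by inequalities on intervals, and conclusions up to time $t$ use only the inequalities within $[0,t]$. By (a), the effect of clocks, open streams and closed streams over an interval $I$ equals its nominal value to within $|I|/1000+O(L)$. All rates of rise and fall quoted below have this accuracy. In particular, a queue fed only by closed streams falls at rate $1$ until its content is $O(L)$, and stays there.

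### B. A Circuit for a Counter Machine

By adding idle steps, we may assume that the machine has a third counter that is always zero, and that it visits its counters cyclically. In each step it learns whether the current counter $n$ is zero, changes state, adds $-1$, $0$ or $1$ to that counter, and moves to the next one. Its initial state is not halting.

Describe step $t$ by a vector $\xi(t)\in\mathbb Q^d$. It lists the indicator vector of the state, the counters starting with the current one, the number $2^{-t}$, a coordinate that is always zero, and four *test coordinates*:
$$\xi_0=2n,\qquad \xi_1=1,\qquad \xi_{\rm acc}=2-3\cdot\mathbf 1\{\text{halted}\},\qquad \xi_{\rm rej}=2n+2^{-t}.$$
The *correct letter* $b(t)$ names the smallest test coordinate. It is acc after halting, and otherwise it is $0$ or $1$ according as $n=0$ or $n>0$. Every other test coordinate is larger by at least $1$, except for $\xi_{\rm rej}$ when $b(t)=0$.

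Until the machine halts, $\xi(t+1)=\Xi_{b(t)}\xi(t)$ for two rational matrices $\Xi_0,\Xi_1$. We use the column of the zero coordinate to make their row sums zero. For a small rational $\beta\in(0,1]$, the matrices $P_b=d^{-1}\mathbf 1\mathbf 1^{T}+\beta\Xi_b$ are then stochastic. Let $q_1$ be a common denominator of their entries, and put
$$q_2=100q_1d,\qquad q=q_1+q_2,\qquad \alpha=q_1/q\le1/100.$$

A *bank* has $d$ columns of $q_2$ queues each. One queue in each column is its *probe*, and the others are *data queues*. The probes of the four test coordinates are *test probes*. One data queue of the bank is its *timer*. For each $b\in\{0,1\}$, fix disjoint sets $D^b_1,\dots,D^b_d$ of data queues other than the timer, such that $D^b_j$ contains $q_1P_b(j,j')$ queues of column $j'$.

The circuit has six banks $(k,b)$, where $k\in\mathbb Z_3$ is the *tier* and $b\in\{0,1\}$. It also has a start bank $\mathsf S$ in tier $0$, and five more queues $T_{\rm acc},T_{\rm rej},U,V,W$. The timers and the two queues $T_b$ are called *markers*.

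For each tier $k$ and each of the four letters $b$, we define a guard $\mathcal G(k,b)$. Its *destination* is bank $(k+1,b)$ if $b\in\{0,1\}$, and $T_b$ otherwise. It requires that:

- $V$ is high and $W$ is low;
- probe $b$ of every bank in tier $k$ is low;
- every marker is low, except possibly the timers of tier $k$ and the marker of the destination.

The streams are as follows. Only the merge streams have targets with more than one queue.

| Stream | Guard | Targets and nominal rates |
|---|---|---|
| hold, for each $k$ and $b\in\{0,1\}$ | $\mathcal G(k,b)$ | each data queue of bank $(k+1,b)$ at $1/4$; each of its probes at $1/8$ |
| merge, for each $k$, bank $\mathsf A$ in tier $k$ and $b\in\{0,1\}$ | $\mathcal G(k,b)$; timer of $\mathsf A$ high | for each $j$, the set $D^b_j$ of $\mathsf A$ together with column $j$ of bank $(k+1,b)$, at $2q$ |
| stop, for each $k$ and $b\in\{{\rm acc},{\rm rej}\}$ | $\mathcal G(k,b)$ | $T_b$ at $2$ |
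| reward | $T_{\rm acc}$, $V$ high; $W$ low | $U$ at $8$ |
| charge | $U$ high; all queues except $U,W$ low; $\mathrm{lower}_1$; $\mathrm{upper}_1$ | $W$ at $2$ |
| launch | $W$ high; $U$ low | $V$ at $31$; each data queue in column $j$ of $\mathsf S$ at $3+\xi_j(0)/1000$; each probe of $\mathsf S$ except probe $0$ at $2$ |

Intuitively, a bank stores a vector in the differences between its columns. A merge stream levels each of its targets, and so computes averages. The error of its valves is the same for all its targets, and therefore cancels in the differences. The first test probe to run empty selects the next letter.

### C. Behavior of the Circuit

The system is *ready*, with bank $\mathsf A$, letter $b$ and level $\ell$, if:

- the timer of $\mathsf A$ has content $\ell$, its data queues are within $\ell/100$ of $\ell$, and its probes are at most $\ell$;
- probe $b$ of $\mathsf A$ is at most $L^2$, and its other test probes are at least $L^3$;
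- $V\ge10\ell$, and every other queue outside $\mathsf A$ is at most $L^2$.

A bank *stores $x$ with error $e$* if, for some $c$ and all $j$, every data queue in column $j$ is within $e$ of $c+x_j$.

Suppose that the system is ready at a stopping time $\tau=O(N)$, with $\mathsf A$ in tier $k$, $b\in\{0,1\}$ and $L^8\le\ell=O(N)$. Let $\mathsf B$ be bank $(k+1,b)$, and let $\tau'$ be the first time after $\tau+\ell$ at which a test probe of $\mathsf B$ falls to $L^2$. A *near tie* occurs if a second test probe of $\mathsf B$ is then below $L^3$.

Put $I^*=[\tau+3\ell/2,\tau+2\ell]$. Let $\zeta_j$ be the number of rings during $I^*$ of the clock of probe $j$ of $\mathsf B$, minus $\ell/2$. Let $\nu$ be the largest oscillation of a basic process on $[\tau,\tau+3\ell]$, where the increments during $I^*$ are omitted for the clocks of the probes of $\mathsf B$.

**Lemma 2.** *In this setting, let $|\lambda-1|\le2\Delta$, let $N$ be large, and let $\mathsf A$ store $x$ with error $e$.*

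*(a) On the good event, $2\ell<\tau'-\tau\le3\ell$. At time $\tau'$, bank $\mathsf B$ stores $\alpha P_bx$ with error $e'=\alpha e+O(\nu+L^3)$. For some $c'$, each of its test probes $j$ is within $e'$ of $c'+\alpha(P_bx)_j-\zeta_j$. Unless a near tie occurs, the system is ready with bank $\mathsf B$ and a level in $[\ell/7,\ell/5]$. If $\mathsf A=\mathsf S$, these statements hold with $x$ replaced by $x+u\xi(0)$, for some $0\le u\le\ell/1000$ that is known at time $\tau'$.*

*(b) Given the past at time $\tau$, the probability that the good event and a near tie both occur is $O(L^3/\sqrt\ell)$.*

The system is *primed with size $y$* if $W$ has content $y$ and all other queues are at most $L^2$.

**Lemma 3.** *Let $|\lambda-1|\le2\Delta$. Suppose that the system is primed at a stopping time $O(N)$, with $\sqrt N\le y=O(N)$.*

*(a) If the machine halts and $N$ is large, then on the good event the system becomes ready with letter* acc *and $V\ge20y$.*

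*(b) If the machine does not halt, then the system becomes ready with letter* rej*, outside an event of probability $o(1)$ as $N\to\infty$.*

*In both cases this takes time $O(y)$, and the level is at least $L^8$.*

Intuitively, a backlog of size $y$ runs the machine for a number of steps of order $\log y$. The gap $2^{-t}$ in the test coordinate $\xi_{\rm rej}$ sinks into the Poisson noise long before the other gaps do. Hence the noise ends the computation before it can corrupt it. Acceptance produces a larger backlog, whereas rejection lets the queues empty.

## VI. Conclusions

We showed that, for every rational $\theta>0$, stability under the Mixed policy is undecidable in networks with arbitrary numbers of BSs, RF chains and rational data rates. Moreover, the instability threshold cannot be approximated to within any constant factor. An extension of the analysis in [1] must therefore restrict the networks or accept an error that grows with them. Our networks are large, and their rate vectors are not derived from a propagation model. We do not settle the case of two data rates, or that of the Throughput based policy ($\theta=0$).

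## Appendix

### Proof of Lemma 1

Let $J$ be the number of valves and $\eta=\epsilon/(2KJ)$. Steps 1–4 use the original unit of time. In this proof, $C,C_1,C_2$ do not depend on $M$, $\lambda$ or the initial state.

**Step 1: Auxiliary users.** Choose a rational $\omega>0$ with
$$1+3\omega<\min\left\{\frac{\theta+1}{\theta+1/2},\ \frac{\theta+1/2}{\theta+1/3},\ \frac{\theta+1/(2f)}{\theta+1/(3f)}\right\},\tag{2}$$
and put $\gamma=(1+3\omega)/(1+2\omega)>1$. Add a *hub* with one RF chain and a *sink* with $m_s$ RF chains. An auxiliary user has a scale $z>0$ and is in range of the following BSs.

- The hub, at rate $z/\theta$. Its index always exceeds $z$, and is below $(1+\omega)z$ once the hub has $H_0=\lceil1/(\theta\omega)\rceil$ users.
- The sink, at rate $(1+\omega)z/(\theta+1)$. Its index is at most $(1+\omega)z$, with equality while the sink has fewer than $m_s$ users.
- Possibly a *second stop*, which is a set of one-chain BSs that have index $(1+2\omega)z$ when empty.
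- A *first stop*, of one of three kinds: a set of one-chain BSs that have index $(1+3\omega)z$ when empty; a one-chain BS that has this index when it holds one user; or a queue, in which case $(1+3\omega)z=\theta+1/(2f)$.

By (2), a stop BS with more users than indicated, or a high queue, has index below $z$. So it is never chosen.

Call a user *diverted* if it joins the hub while the hub has fewer than $H_0$ users. Any other auxiliary user joins its first stop if that has room (for a queue, if it is low). If the first stop is full (high), the user joins its second stop if that has room. The expected number of diverted users in $[0,T]$ is at most $H_0$ plus the expected number of departures from the hub, which is at most $C(1+T)$ in total.

**Step 2: Layers.** Each valve is the last of a private sequence of *layers*. A layer consists of $\kappa M$ identical *cells*, for some rational $\kappa$, and the cells of a valve are its BSs. Every other cell has *own* users. Their first stop is the cell, and their second stop is a uniformly chosen cell of the next layer, where they are called *input* users.

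The *signal* into a layer is the rate at which input users overflow to it, divided by $M$ and by their data rate there. We first compute nominal signals, as though each cell were stationary and had Poisson input.

*Sensor.* A sensor is a flow of auxiliary users, of total rate $\lambda M/(10KJ)$, whose first stop is a queue and whose second stop is a uniformly chosen cell of a first layer. Its signal is zero when the queue is low, and a positive multiple of $\lambda$ when it is high.

*Pool.* A pool cell consists of $c$ one-chain BSs. Put $y=\kappa c$, let the own users offer a total load $\lambda hM$ to the layer, and let the input signal be $x$. The cell is an Erlang loss system, so its blocking probability depends only on the total offered load [16]. Own users are slower by the factor $\gamma$ at their second stop. Hence, with $E$ denoting Erlang's loss formula, the output signal is
$$\gamma\lambda h\,E\!\left(c,\frac{c(x+\lambda h)}y\right)\ \longrightarrow\ \gamma\lambda h\left(1-\frac y{x+\lambda h}\right)^+\quad\text{as }c\to\infty.\tag{3}$$
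It increases with $x$ and $\lambda$. The data rate of the own users can be chosen freely.

*Inverter.* An inverter cell is a single one-chain BS. Let $0<\sigma\le1/K$. Own users arrive at rate $\lambda\sigma$, have data rate $1$, and are admitted if at most one user is present. *Resident* users, who have no second stop, arrive at rate $\lambda$, have data rate $1$, and are admitted only if the BS is empty. Input users arrive at rate $a$, have data rate $1/\sigma$, and are also admitted only if the BS is empty.

If $a=0$, the occupancy is a birth–death chain. For $\lambda\in[1/2,K]$, the cell holds two users with probability
$$\frac{\lambda\sigma}{(\lambda+\lambda\sigma)^{-1}+1+\lambda\sigma}\ge\frac\sigma8.$$
For $a>0$, balancing the flows into and out of sets of states gives
$$\Pr(\text{empty})\le\frac1{\sigma a},\qquad \Pr(\text{resident present})\le\frac{2\lambda}{\sigma a},\qquad \Pr(\text{own user present})\le2\lambda\sigma,$$
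$$\Pr(\text{two own users})\le2\lambda^2\sigma^2,\qquad \Pr(\text{an own and an input user})\le2\lambda\sigma^2.$$
So for large $a$, the cell holds two users with probability at most $5K^2\sigma^2$.

Choose first $\sigma$ and then $\kappa$. Uniformly in $\lambda\in[1/2,K]$, the output is then as large as we wish for all sufficiently small inputs, and as small as we wish for all sufficiently large inputs. Scaling all rates in the cell by a common factor gives its own users any desired data rate at their second stop.

**Step 3: Choice of layers.** Make each valve so large that stream users arrive to each of its BSs at rate at most $\eta\rho/4$. Give its input users data rate $\rho$. We want their nominal arrival rate $a$ per BS to satisfy
$$a<\eta\rho/4\ \text{ if the literal is false},\qquad a>2\rho/\eta\ \text{ if it is true}.\tag{4}$$

First let $\lambda=1$. Suppose that a signal is at least $x_1>0$ when queue $i$ is high, and can be made arbitrarily small when $i$ is low. A sensor has this property. Append a pool with $y=h+\delta_0x_1$, where $\delta_0>0$ and $\gamma(1-\delta_0)>\sqrt\gamma$. The limit in (3) is zero for inputs up to $\delta_0x_1$. For the input $x_1$ it is $\gamma(1-\delta_0)x_1h/(x_1+h)$, which exceeds $\sqrt\gamma\,x_1$ for large $h$. Taking $c$ large, we recover the same property with $\sqrt\gamma\,x_1$ in place of $x_1$.

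Repeating this gives (4) for "$i$ high". A final inverter gives (4) for "$i$ low". By continuity, we can choose $\Delta\le\epsilon/(6K)$ so that these inequalities persist for $|\lambda-1|\le3\Delta$.

For $\mathrm{lower}_k$, use one pool without input, with $y/h$ strictly between $1-(k+1)\Delta$ and $1-k\Delta$. The limit in (3) is $\gamma(\lambda h-y)^+$, so taking $h$ and then $c$ large gives (4). For $\mathrm{upper}_k$, put $y/h$ strictly between $1+k\Delta$ and $1+(k+1)\Delta$, and append an inverter.

None of these choices depends on $M$. Each can be found by search, since it requires only inequalities between rational functions, which are decidable.

**Step 4: Accuracy of the nominal signals.** Fix a valve and a truth value to which (4) applies. Let $Y(T)$ be the time in $[0,T]$ during which the literal does not have that value, and put $\Omega=1+T/\sqrt M+\mathbb EY(T)$. For a layer, let $a(t)$ be the intensity of input users per cell, ignoring diversion, and let $a$ be its nominal value. We claim that
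$$\mathbb E\int_0^T|a(t)-a|\,dt\le C\Omega.\tag{5}$$
This is immediate for the first layer. Assume it for a given layer before the valve.

Let $\pi$ be the stationary law of a cell with Poisson input of rate $a$. Let $e(t)$ be the expected $\ell_1$ distance between $\pi$ and the empirical distribution of the cells. A nominal cell is empty after unit time with probability bounded below. So there is a constant $t_0$ over which its transition kernel halves $\ell_1$ distances between distributions.

At time $t$, couple the cells with independent nominal cells started in the same states. A pair separates only through a diverted user or through the difference in input intensities. Therefore
$$e(t+t_0)\le\frac{e(t)}2+\frac C{\sqrt M}+C\,\mathbb E\int_t^{t+t_0}|a(s)-a|\,ds.$$
The second term covers both the sampling error and the $C$ diverted users expected in this period. Integration gives $\int_0^Te\le C\Omega$. The input intensity of the next layer is a constant times the fraction of full cells, so (5) follows for that layer.

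Let $v$ be the fraction of busy BSs in the valve. For the value false, its drift is at most $-\rho(v-\eta/2)+|a(t)-a|$. Hence $g=((v-\eta/2)^+)^2$ has drift at most $-2\rho g+2|a(t)-a|+C/M$. By Dynkin's formula, the expected time with $v>\eta$ is at most $C\Omega$.

For the value true, the drift of $1-v$ is at most $-a(1-v-\eta/2)+|a(t)-a|$, plus the intensity of diverted users per cell. The same argument bounds the time with $v<1-\eta$. Let $Z(T)$ denote this exceptional time in either case. Then, for a computable $C_1\ge1$ and every initial state,
$$\mathbb EZ(T)\le C_1\big(1+T/\sqrt M+\mathbb EY(T)\big).\tag{6}$$

**Step 5: Parts (a) and (b).** Put $\delta=4C_1/\sqrt M$. Apply (6) to consecutive windows of length $\sqrt M$, and use the Azuma–Hoeffding inequality. In rescaled time, outside an event of probability $N^{O(1)}e^{-cL}$, we obtain
$$Z(I)\le C_1Y(I)+\delta|I|+L\quad\text{for all intervals }I\subset[0,N^2].\tag{7}$$

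Let $\phi(x)=\sum_{j\le x}\min\{1,(j-F)^+/F\}$. Bernstein's inequality gives (a) with the same kind of failure probability. It gives the same bound for the Dynkin martingale of $\phi(X_i)$, for each queue $i$. These bounds and (7) define the good event.

For (b), note that if $|\lambda-1|\ge3\Delta$, then every stream is blocked by $\mathrm{lower}_2$ or $\mathrm{upper}_2$, and we use only that literal. Otherwise all valves satisfy (4), and $\psi\le1+\epsilon/2$.

Say that a set of times has *density* $u$ if its measure in each interval $I$ is at most $u|I|+O(L)$. Put $C_2=3KRJ(C_1+1)$. Choose $M$ so that all layer sizes are integers and $C_2^{\,n_0+1}\delta\le\epsilon$, where $n_0$ is the number of queues. We show by induction that, after a delay $O(y+L)$, the $k$th queue of $\mathcal L$ has content $O(L)$, and fails to be low only on a set of density $C_2^k\delta$.

Let $i$ be this queue. Call a time *leaky* if some stream blocked by $\mathcal H$ and the earlier queues has $\psi>\epsilon$. By (7), after the delay for the earlier queues, leaky times have density $J(C_1+1)C_2^{k-1}\delta$. So at most $|I|/2+O(L)$ passing users join $i$ during $I$. Hence its content falls to $O(L)$ in time $O(y+L)$, and stays there.

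When $X_i\ge F$, users join $i$ with intensity at most $1/2$ at non-leaky times, sensors included. Thus the drift of $\phi(X_i)$ is at most
$$-\tfrac12\mathbf 1\{X_i\ge2F\}+1/F+KR\,\mathbf 1\{\text{leaky}\}.$$
Integrating this from a time at which $X_i=O(L)$ completes the induction. One more application of (7) shows that blocked streams are closed and enabled streams are open.

**Step 6: Part (c).** The cells have bounded occupancy, so only the hub and the sink remain. Let $\Lambda$ be the total arrival rate at $\lambda=K$, and let $r$ be the smallest positive data rate. Choose $m_s\ge2\Lambda(\Lambda+r)/r^2$, and put $H=X_{\rm hub}+rX_{\rm sink}/(2\Lambda)$.

If $X_{\rm sink}\ge m_s$, the drift of $H$ is at most $\Lambda+r/2-r^2m_s/(2\Lambda)\le-r/2$. If $X_{\rm sink}<m_s$ and $X_{\rm hub}\ge H_0$, nobody joins the hub, and the drift is again at most $-r/2$. So the drift of $H^2$ is at most $-rH+O(1)$, and Dynkin's formula gives (c). ∎

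### Proof of Lemma 2

We first record which lists are admissible. Let $\mathsf B$ be the destination of $\mathcal G(k,b)$, where for later use $b$ may be any letter. Suppose that $V\in\mathcal H$, and that $\mathcal H$ blocks every guard $\mathcal G(k',b')$ whose destination is neither $\mathsf A$ nor $\mathsf B$. The *standard list* consists of the following, in order:

1. the queue $W$;
2. the markers outside $\mathsf A$ and $\mathsf B$;
3. the remaining queues outside $\mathsf A$, $\mathsf B$ and $V$, omitting $U$ if $\mathsf B=T_{\rm acc}$;
4. probe $b$ of $\mathsf A$.

This list is admissible. Indeed, $V$ blocks the charge stream, and $W$ then blocks the launch stream. The listed markers block all merges out of other banks, and block the reward stream if $\mathsf B\ne T_{\rm acc}$. The only stream left that can feed probe $b$ has rate $1/8$. The list also makes $\mathcal G(k,b)$ true.

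**Proof of part (a).** We follow the system through three phases.

*Phase 1: Start.* During $[\tau,\tau+L^3/2]$, let $\mathcal H$ consist of $V$, the timer of $\mathsf A$ and its three other test probes. The probes block $\mathcal G(k,b')$ for $b'\ne b$. The timer blocks all guards of other tiers, except the one with destination $\mathsf A$. By Lemma 1(b) with the standard list, the merge from $\mathsf A$ to $\mathsf B$ and the hold stream of $\mathsf B$ are open after time $O(L^2)$.

Let $\mu_j(t)$ be the smallest content in target $j$ of this merge. While the merge is open,
$$\mu_j(t)\ge\mu_j(s)+(t-s)/2-O(L)\qquad\text{for }s\le t.\tag{8}$$
To see this, put $\chi(t)=\max\{\mu_j(s),M\}+(t-s)/2$, and consider the sum of $(\chi-X_i)^+$ over the target. It starts at $O(1)$. Whenever it exceeds $q$, each passing user lowers it by $1$. Users pass at rate $2q$, whereas the clocks and the motion of $\chi$ raise it at rate at most $3q/2$. So it remains $O(L)$, which proves (8).

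*Phase 2: Merging.* By (8), the timer of $\mathsf B$ is high at time $\tau+L^3/4$. From then on, let $\mathcal H$ consist of $V$ and the two timers, again with the standard list. The same two streams stay open, and all others close. By (8), the timer of $\mathsf B$ stays high. This lasts until the time $\hat\tau$ at which the timer of $\mathsf A$ ceases to be high, and $\hat\tau-\tau\in[0.998\ell,1.002\ell]$.

The queues of $\mathsf A$ in the targets stay above $\ell/4$, by (8) and because they fall at rate at most $1$. Those of $\mathsf B$ stay above $L^3/5$ after Phase 1. Every target of every other merge contains a queue of the standard list. So after Phase 1, no other merge adds users to the queues under consideration.

The targets have identical composition. Hence the sum $\Sigma_j$ of the contents of target $j$ satisfies
$$\Sigma_j(\hat\tau)=\sum_{i\in D^b_j}X_i(\tau)+\int_\tau^{\hat\tau}\Big(2q\,\psi_{\rm merge}+\frac{q_1}4\psi_{\mathsf A}+\frac{2q_2-1}8\psi_{\mathsf B}-q\Big)dt+O(\nu+L^3),\tag{9}$$
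where $\psi_{\mathsf A}$ and $\psi_{\mathsf B}$ refer to the hold streams. The integral does not depend on $j$. If $\mathsf A=\mathsf S$, there is no hold stream for $\mathsf A$, but the launch stream contributes. It adds a common term, and replaces $x$ by $x+u\xi(0)$ with $u=\int_\tau^{\hat\tau}\psi_{\rm launch}/1000$.

By (9), the averages $\Sigma_j(\hat\tau)/q$ equal a common constant plus $\alpha(P_bx)_j$, up to an error $\alpha e+O(\nu+L^3)$. They lie in $[1.2\ell,1.3\ell]$, and they differ from one another by at most $\ell/1000$.

Consider a longest queue of target $j$ at time $\hat\tau$. At the end of Phase 1 it was at most $1.01\ell+O(L^3)$, and without merge users it falls. So it has received a merge user since then. When it last did so it was a shortest queue, and afterwards it rose by at most $O(L)$. By (8), all queues of the target are within $O(L)$ of their average at time $\hat\tau$.

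*Phase 3: Separation.* During $[\hat\tau,\min\{\tau',\tau+3\ell\}]$, let $\mathcal H$ consist of $V$, the timer of $\mathsf B$ and its test probes. This blocks all guards $\mathcal G$ with a destination other than $\mathsf B$. Append the timer of $\mathsf A$ to the standard list. After time $O(L)$, the hold stream of $\mathsf B$ is open and all other streams are closed.

The queues of $\mathsf A$ now fall at rate $1$, and those of $\mathsf B$ at rate at most $7/8$. So after a further time $O(L)$, no queue of $\mathsf B$ with content at least $L^2$ is shortest in any merge target. From then on, all data queues of $\mathsf B$ change by $\int(\psi_{\mathsf B}/4-1)+O(\nu)$. Test probe $j$ changes by $\int(\psi_{\mathsf B}/8-1)+O(\nu)$, together with the term $-\zeta_j$ once $I^*$ has passed.

Thus the probes fall at rate $7/8$ and the data queues at rate $3/4$. It follows that $\tau'-\hat\tau\in[1.35\ell,1.5\ell]$, so $I^*$ lies inside this phase. This gives the two formulas in the lemma.

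At time $\tau'$, the queues of $\mathsf A$ are $O(L)$. The data queues of $\mathsf B$ lie in $[\ell/7,\ell/5]$ and differ by at most $\ell/1000+o(\ell)$. Its probes are at most $\ell/100$, and $V\ge6\ell$. So the system is ready, unless a near tie occurs.

**Proof of part (b).** Fix a test probe $j$ of $\mathsf B$. From time $\tau+3\ell/2$, run a copy of the network in which this probe is treated as infinitely long, using the same arrivals, tie breaks and other clocks. Let $\tau''$ be the first time at which another test probe of $\mathsf B$ falls to $L^2$ in the copy.

Suppose that the good event holds and that $j$ is not the first to fall to $L^2$. Then until $\tau'$, probe $j$ is high and is not shortest in any merge target. All users therefore make the same choices in both networks, and $\tau''=\tau'$.

The content of probe $j$ at $\tau'$ is then $Y_j-\zeta_j$. Here $Y_j$ is determined by the history up to $\tau+3\ell/2$, by the copy, and by the clock of $j$ after $I^*$. So $Y_j$ is independent of $\zeta_j$, given the past at $\tau$. A Poisson variable with mean $\ell/2$ has atoms of size $O(\ell^{-1/2})$. Summing over the at most $L^3$ relevant contents and the four probes proves (b). ∎

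### Proof of Lemma 3

Take $\mathcal H=\{W\}$. List all queues outside $\mathsf S$, $V$ and $W$, together with probe $0$ of $\mathsf S$. This is admissible, since every stream that feeds them requires $W$ to be low. After time $O(L^2)$, the launch stream is open, all others are closed, and no queue of $\mathsf S$ is shortest in a merge target.

When $W$ falls to $L^2$, at a time $\tau_0$, the system is ready with bank $\mathsf S$ and letter $0$. To within one percent, the level is $\ell_0=2y$ and $V=30y$. The bank stores $\xi(0)\int\psi_{\rm launch}/1000$ with error $O(\sqrt{Ly})$, where the integral is over this launch period.

Apply Lemma 2 repeatedly, obtaining times $\tau_t$ and levels $\ell_t$. Call stage $t$ *live* if the inequalities of the good event hold up to $\tau_t$, and the system was ready with the correct letter at each of $\tau_0,\dots,\tau_t$. At a live stage $t\ge1$, the bank stores $u_t\xi(t)$, where $u_t=(\alpha\beta)^tu_0$. Here $u_0=\Theta(y)$ is known at time $\tau_1$, and $u_t\le\ell_t$.

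Let $e_t$ be the smallest error with which this vector is stored, and put $\Gamma_t=e_t/\sqrt{\ell_t}$. As long as $\ell_t\ge L^8$, Lemma 2 gives
$$\Gamma_{t+1}\le\Gamma_t/2+O\big(1+\nu_t/\sqrt{\ell_t}\big).\tag{10}$$
In particular, $\Gamma_t=O(\sqrt L)$ on the good event. All stages together last at most $3\ell_0\cdot5/4$, so $V$ stays above $20y$.

**Proof of part (a).** The machine halts after a number of steps that does not depend on $N$. Until then, all gaps between the smallest test coordinate of $u_t\xi(t)$ and the others are $\Theta(y)$, whereas all errors are $O(\sqrt{Ly})$. So every letter is correct, no near tie occurs, and the last letter is acc.

**Proof of part (b).** Put $s_t=u_t/\sqrt{\ell_t}$. Then $s_0=\Theta(\sqrt y)$ and $s_{t+1}/s_t\in[\alpha\beta,1/2]$. Let $t_1$ be the first $t$ with $s_t\le2^t$. If this stage is reached, then $t_1=\Theta(\log N)$. Hence there is a deterministic $n=\Theta(\log N)$ such that $s_t\ge L^4$, and so $\ell_t\ge L^8$, for all $t\le t_1+2n$.

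In this range, $u_t$ is much larger than the errors $O(\sqrt{L\ell_t})$. So on the good event, each live stage ends with the correct letter, with the letter rej, or in a near tie. By Lemma 2(b), near ties have total probability $O(\log N/L)=o(1)$. It remains to show that stage $t_1+2n$ is live with probability $o(1)$.

Given the past at $\tau_t$, the omitted increments of the probe clocks are independent of the remaining randomness. Doob's inequality therefore gives
$$\mathbb E[\nu_t\mid\text{past},(\zeta_j)_j]=O(\sqrt{\ell_t}).\tag{11}$$
By (10) and (11), there is a constant $C$ such that $\mathbb E[\Gamma_{t_1+i};\ \text{stage }t_1+i\text{ live}]\le C$ for $n\le i\le2n$.

Fix a large number $G$. Call a stage $t\in[t_1+n,t_1+2n)$ *critical* if it is live, $b(t+1)=0$ and $\Gamma_t\le G$. At such a stage, $u_{t+1}2^{-t-1}\le\sqrt{\ell_t}$. By Lemma 2(a), if stage $t+1$ is live, then at time $\tau_{t+1}$,
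$$0<(\text{probe rej})-(\text{probe }0)\le O\big(G\sqrt{\ell_t}+\nu_t\big)-(\zeta_{\rm rej}-\zeta_0).$$
By (11), Markov's inequality and the central limit theorem, the right side is negative with conditional probability at least some $c_G>0$. So the expected number of critical stages is at most $1/c_G$.

The expected number of live stages in this range with $\Gamma_t>G$ is at most $Cn/G$. Since the third counter is always zero, at least $\lfloor n/3\rfloor$ stages in the range have $b(t+1)=0$. Hence
$$\lfloor n/3\rfloor\,\Pr(\text{stage }t_1+2n\text{ is live})\le1/c_G+Cn/G.$$
Letting $N\to\infty$ and then $G\to\infty$ proves (b). ∎

### Proof of Theorem 1

Apply Lemma 1 to the circuit of Section V-B. We first establish three facts, which hold on the good event when $|\lambda-1|\le3\Delta$ and all contents are $O(N)$.

**Fact 1 (stopping).** *Let $|\lambda-1|\le2\Delta$, and let the system be ready with a letter $b\in\{{\rm acc},{\rm rej}\}$ and level at least $L^8$. After time $O(L^3)$, and until $V$ falls to $L^2$, the queue $T_b$ rises at a rate between $1$ and $5$, the banks fall, and $W=O(L)$. If $b={\rm acc}$, then $U$ rises at rate $7$. If $b={\rm rej}$, then $U=O(L)$.*

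As in Phase 1 of Lemma 2, the stop stream with guard $\mathcal G(k,b)$ opens, and $T_b$ becomes high. Now take $\mathcal H=\{V,T_b\}$ with the standard list. This stream stays open and keeps $T_b$ high. At most three streams of rate $2$ feed $T_b$, and all streams that feed banks are blocked. The reward stream is enabled if $b={\rm acc}$, and blocked otherwise.

**Fact 2 (draining).** *If $W\le L^2$, then within time $O(N)$ all queues except $U$ are simultaneously at most $L^3$.*

While $V>L^2$, take $\mathcal H=\{V\}$ and $\mathcal L=(W)$. The launch stream closes, so we reach a time at which $V$ and $W$ are $O(L^2)$.

Next, let $i$ be a longest queue other than $U,V,W$, and suppose that its content is $y\ge L^3$. For a period $y/2$, take $\mathcal H=\{i\}$ and $\mathcal L=(W,V)$. After time $O(L^2)$ all streams are closed, so all queues, including $U$, fall at rate $1$ until they are $O(L)$. At the end, the queues other than $U$ are at most $0.6y$, and $V,W$ are $O(L)$. We repeat this step. The durations decrease geometrically.

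**Fact 3 (charging).** *Suppose that $U$ has content $u\ge\sqrt N$ and all other queues are at most $L^3$. Within time $O(u)$, the system is primed with some size $y=O(u)$. If $|\lambda-1|\le\Delta$, then $y\ge0.9u$. If $|\lambda-1|\ge2\Delta$, then $y=O(L^3)$.*

Take $\mathcal H=\{U\}$, and list $V$ followed by all other queues except $U$ and $W$. Here $U$ blocks the launch stream, and $V$ blocks every remaining stream except charge. So $U$ falls to $L^2$ at rate $1$. The charge stream is enabled if $|\lambda-1|\le\Delta$, and blocked if $|\lambda-1|\ge2\Delta$.

**Transience.** Let the machine halt, and let $|\lambda-1|\le\Delta$. Start from a state that is primed with a large size $y$, taking $N=y$. On the good event, Lemma 3(a) and Fact 1 apply. Let $t^*\ge19y$ be the time that $V$ takes to fall to $L^2$ after acceptance.

At that time, $U\ge6.9t^*$ and all other queues are at most $5.1t^*$. The draining in Fact 2 then lasts at most $5.2t^*$, and leaves $U\ge1.6t^*$. By Fact 3, the system becomes primed with size at least $2y$, and it has not been empty in between.

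We repeat the argument, each time taking $N$ to be the new size. By the strong Markov property, the system never empties with probability at least $\prod_{i\ge0}(1-2^{-i}/y)>0$. Finally, a primed state of any size is reachable from the empty state. It suffices that enough users of one type of the charge stream arrive before any other event. Hence the CTMC is transient.

**Stability.** Let $\lambda\le K$, and suppose that either the machine does not halt or $|\lambda-1|\ge2\Delta$. Since $2\Delta\le1/K$, this covers all the stability claims. Let $Q$ be the total content of the queues. We claim that there is a constant $C$ such that, uniformly over initial states with $Q(0)=N$,
$$\Pr\big(Q(t)\le N/10\text{ for some }t\in[1,CN]\big)\to1\quad\text{as }N\to\infty.\tag{12}$$
We work on the good event, on which $Q>N/10$ throughout $[0,1]$.

*Case 1: $|\lambda-1|\ge3\Delta$.* All streams are closed, so all queues fall to $O(L)$ in time $O(N)$.

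*Case 2: $|\lambda-1|<3\Delta$.* While $W$ is high, take $\mathcal H=\{W\}$ and $\mathcal L=(U)$. The charge stream closes after time $O(N)$, so $W\le L^2$ at some time $O(N)$. Apply Fact 2. If then $U<\sqrt N$, we are done. Otherwise, Fact 3 gives a primed state. If its size is below $\sqrt N$, we are again done, and this always happens when $|\lambda-1|\ge2\Delta$.

In the remaining situation, the machine does not halt. By Lemma 3(b), the letter rej is reached outside an event of probability $o(1)$. By Fact 1, $U=O(L)$ when $V$ falls to $L^2$. The draining in Fact 2 then leaves $Q=O(L^3)$. This proves (12).

Start from the empty state at time $S_0=0$, and fix a large $N_0$. If $Q(S_i)<N_0$, put $S_{i+1}=S_i+1$. Otherwise, let $S_{i+1}$ be the first time in $[S_i+1,S_i+CQ(S_i)]$ at which $Q\le Q(S_i)/10$, or the right endpoint if there is no such time.

The growth of $Q$ is dominated by a Poisson process. So (12) and the Cauchy–Schwarz inequality give
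$$\mathbb EQ(S_{i+1})^2\le\tfrac12\mathbb EQ(S_i)^2+O(1),\qquad \mathbb E\int_{S_i}^{S_{i+1}}Q\,dt=O\big(1+\mathbb EQ(S_i)^2\big)=O(1).$$
Since $S_i\ge i$, the expected value of $Q$ has bounded time average. By Lemma 1(c), so does the expected total number of users.

In an irreducible CTMC that is not positive recurrent, the probability of every finite set of states tends to zero. The expected number of users would then tend to infinity. Hence the network is stable. ∎

### Proof of Corollary 1

The network of Theorem 1 is stable at $\lambda=1$ if and only if the machine does not halt. The non-halting machines are not recursively enumerable, which gives (a).

For (b), take $K>c^2$. If the machine halts, then $\lambda^*\le1$, and the output is at most $c$. Otherwise $\lambda^*\ge K$, and the output exceeds $c$. So the algorithm would decide halting.

For (c), apply Theorem 1(b) to any machine that halts. ∎
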